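# Universal Rates for Interactive Learning Without Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Why do optimal learning curves come in so few shapes? For a learner that may ask an expert arbitrary yes/no questions, Hanneke, Karbasi, Moran and Velegkas showed that the optimal universal rate of a concept class is arbitrarily fast, exponential, or arbitrarily slow. We show that the concept class is not the cause. The trichotomy holds for every family of noiseless learning tasks that is closed under covariate shift, with no combinatorial or measurability assumption on the family. In the same generality we determine the possible rates for any finite set of bounded-arity query types, such as labels and comparisons. We also determine how the rates of different kinds of interaction fit together: exactly five combinations occur. In one of them, which is impossible for concept classes, label queries turn a linear rate into an arbitrarily fast one.

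The proofs accelerate an arbitrary learner as a black box. With arbitrary questions, any rate can be made exponential. With bounded-arity queries, any fixed rate $o(1/n)$ can be made exponential. Any fixed rate $o(2^{-n})$ can be made arbitrarily fast, and this threshold is sharp. As an application, we characterize the optimal rates of every class when the target belongs to the class and the marginal has a density.

## 1 Introduction

An interactive learner has a large pool of unlabeled data and may ask an expert $n$ questions. Its learning curve is its expected error as a function of $n$. The theory of *universal* learning asks how fast this curve can decay on every admissible distribution, with constants that may depend on the distribution.

The known answers are short lists. Bousquet et al. [BHM+21] proved that the optimal passive rate of a concept class is $e^{-n}$, $1/n$, or arbitrarily slow. Hanneke et al. [HKMV22] proved that with arbitrary binary queries it is arbitrarily fast, $e^{-n}$, or arbitrarily slow. They asked about weaker interactions, in particular label and comparison queries. They later settled the case of label queries, where a fourth rate $o(1/n)$ appears, for learners that fix their pool size in advance [HKMV24]. For comparisons, a minimax theory is available [KLMZ17], but we know of no classification of universal rates.

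Each of these universal classifications is proved by finding suitable infinite trees in the concept class and solving a game played on them. The method is tied to one form of prior knowledge: the marginal is unrestricted, and the target is any limit of concepts in the class. It does not apply if we know that the marginal has a density, since the hard distributions are discrete. It does not apply if we know that the target belongs to the class, since the hard targets are limits. Nor does it cover assumptions that link the marginal to the target.

We prove that the short lists persist in all these settings. The only property needed is that the prior knowledge survives a reweighting of the marginal. Under this assumption we classify, simultaneously, the rates of passive learning, of bounded-arity queries, and of arbitrary queries.

**Concept Classes vs. Shift-Closed Families.** A marginal $\mu$ and a target $h$ are realizable by a class $\mathbb H$ if $\inf_{g\in\mathbb H}\mu(g\neq h)=0$. In that case $(\nu,h)$ is realizable for every $\nu\ll\mu$. We keep this closure property and discard $\mathbb H$.

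### 1.1 Main Results

Let $\mathcal X$ be a Polish space, and fix integers $r\ge1$ and $s\ge0$. An *expert* $e$ is any object that determines a measurable label function $h_e:\mathcal X\to\{0,1\}$ and $s$ measurable predicates $\mathcal X^r\to\{0,1\}$. For example, $e$ may be a real function, with label $\mathbb 1[e(x)\ge0]$ and the comparison predicate $\mathbb 1[e(x)\ge e(x')]$. A *task* is a pair $(\mu,e)$, where $\mu$ is a probability measure on $\mathcal X$. We write $h=h_e$ and $\mathrm{er}_\mu(f)=\mu(f\ne h)$.

**Definition 1.** A nonempty family $\mathcal P$ of tasks is *shift-closed* if $(\mu,e)\in\mathcal P$ and $\nu\ll\mu$ imply $(\nu,e)\in\mathcal P$.

A learner $\mathbb A$ with budget $n$ draws a pool of $M(n)$ i.i.d. points from $\mu$, where $M(n)$ is finite but otherwise unrestricted. It asks at most $n$ adaptive queries and outputs a classifier, whose expected error we denote by $\mathrm{err}_n(\mathbb A)$. We consider three kinds of learners.

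- A *passive* learner has $M(n)=n$ and asks for all the labels.
- A *local* learner asks for labels of pool points and for values of predicates on pool points. The case $s=0$ is active learning.
- A *general* learner asks arbitrary yes/no questions about $e$.

A *rate* is a nonincreasing function $R:[0,\infty)\to(0,1]$ tending to zero.

**Definition 2** ([BHM+21, HKMV22, HKMV24]). Fix a kind of learner.

- $\mathcal P$ is *learnable at rate $R$* if some learner satisfies $\mathrm{err}_n\le CR(cn)$ for all $n$ on every task, with task-dependent $C,c>0$.
- $\mathcal P$ is *not learnable faster than $R$* if for every learner there are a task and $C,c>0$ with $\mathrm{err}_n\ge CR(cn)$ infinitely often.
- The rate $R$ is *optimal* if both conditions hold. Rates are *arbitrarily fast* if the first holds for all $R$, and *arbitrarily slow* if the second holds for all $R$.
- The optimal rate is $o(1/n)$ if some learner has $n\cdot\mathrm{err}_n\to0$ on every task, and the second condition holds for every $R$ with $nR(n)\to0$.

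**Theorem 1.** *Every shift-closed family has exactly one of the following five types. Each entry is the optimal rate, except that the passive entry of type I is an upper bound.*

| Type | Passive | Local queries | General queries |
|---|---|---|---|
| I | $e^{-n}$ | arbitrarily fast | arbitrarily fast |
| II | $1/n$ | arbitrarily fast | arbitrarily fast |
| III | $1/n$ | $e^{-n}$ | $e^{-n}$ |
| IV | $1/n$ | $o(1/n)$ | $e^{-n}$ |
| V | arbitrarily slow | arbitrarily slow | arbitrarily slow |

*All five types occur, already for $s=0$. The arbitrarily fast and $o(1/n)$ rates are attained with label queries alone.*

Thus unlabeled pools and arbitrary questions never create a rate where passive learning has none. Whenever there is a rate, arbitrary questions make it at least exponential. Adding comparisons, or any other finite set of predicates, to label queries can change the type in only one way, from IV to III.

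Theorem 1 follows from a statement about individual algorithms. Say that $\mathbb A$ *meets* $R$ on $\mathcal P$ if, on every task, $\mathrm{err}_n(\mathbb A)\le R(n)$ for all sufficiently large $n$.

**Theorem 2 (Acceleration).** *Let $\mathbb A$ meet a rate $R$ on a shift-closed family $\mathcal P$.*

*(a) If $\mathbb A$ is general, then $\mathcal P$ is learnable at rate $e^{-n}$ with general queries and at rate $1/n$ passively. Moreover, some learner using only label queries has $n\cdot\mathrm{err}_n\to0$ on every task.*

*(b) If $\mathbb A$ is general and $2^nR(n)\to0$, then $\mathcal P$ admits arbitrarily fast rates with label queries.*

*(c) If $\mathbb A$ is local and $nR(n)\to0$, then $\mathcal P$ is learnable at rate $e^{-n}$ with local queries.*

*(d) If $\mathbb A$ is passive and $R(n)=1/(20n)$, then $\mathcal P$ is learnable at rate $e^{-n}$ passively and admits arbitrarily fast rates with label queries.*

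*The new learners are built from $\mathbb A$ and $R$, without knowledge of $\mathcal P$.*

**Remark 1.** Part (b) is sharp. For thresholds on the line, bisection labels $2^n-1$ points with $n$ queries, and the one-inclusion predictor then meets $R(n)=2^{-n}$. Yet thresholds do not admit arbitrarily fast rates [HKMV22].

The method also identifies the type in a setting that the tree criteria do not cover. Let $\lambda$ be a nonzero $\sigma$-finite measure, let $\mathbb H$ be any nonempty set of classifiers, take $s=0$, and put
$$\mathcal P(\mathbb H,\lambda)=\{(\mu,h):\mu\ll\lambda,\ h\in\mathbb H\}.$$
If $\mathcal X$ is countable and $\lambda$ is counting measure, all marginals are allowed.

**Definition 3.** Let $W_1,\dots,W_d$ be sets of positive $\lambda$-measure. A class *realizes* $y\in\{0,1\}^d$ on these sets if one of its members equals $y_i$ on $W_i$ for every $i$. Its *$\lambda$-VC dimension* is the supremum of those $d$ for which all of $\{0,1\}^d$ is realized on some such sets. Its *$\lambda$-star number* is the supremum of those $d$ for which some vector and its $d$ neighbors in the cube are realized on some such sets.

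These are the VC dimension and the star number [HY15] modulo null sets; compare [Pes13].

**Theorem 3.** *The family $\mathcal P(\mathbb H,\lambda)$ never has type II. It has*

- *type I if and only if $\mathbb H$ is countable modulo $\lambda$-null sets;*
- *type I or III if and only if $\mathbb H$ is a countable union of classes of finite $\lambda$-star number;*
- *type I, III or IV if and only if $\mathbb H$ is a countable union of classes of finite $\lambda$-VC dimension.*

Countable decompositions characterize nonuniform PAC learning [BI94], and Balcan, Hanneke and Vaughan used them as a sufficient condition for exponential rates in active learning [BHV10]. Theorem 3 shows that here they are necessary, even though the constants may depend on the marginal.

Finally, the trichotomy for general queries does not need a pool size fixed in advance. An *open-ended* learner reads an infinite stream until it chooses to stop. We require it to halt almost surely under every marginal in $\mathcal P$, whatever answers it receives.

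**Theorem 4.** *For open-ended general learners, every shift-closed family admits arbitrarily fast rates, has optimal rate $e^{-n}$, or requires arbitrarily slow rates.*

### 1.2 Examples

The claims that need proof are verified in Appendix E.4.

**Example 1 (Concept classes).** The tasks realizable by any class form a shift-closed family. For measurable classes, the tree criteria of [BHM+21, HKMV22] show that type II cannot occur. The class of all functions on $\mathbb N$ has type V.

**Example 2 (Targets in the class).** Let $\mathbb H$ be the indicators of finite subsets of $\mathbb N$. Its realizable family has type V. If the target must belong to $\mathbb H$, the type is I.

**Example 3 (Densities).** Let $\lambda$ be Lebesgue measure. Thresholds on $\mathbb R$ have type III, and halfplanes have type IV. The class of all thresholded ReLU networks on $\mathbb R^2$, with arbitrary size and real weights, also has type IV.

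**Example 4 (The new type).** Let $\mathcal X$ be the set of finite binary strings. For $\alpha\in\{0,1\}^{\mathbb N}$, let $h_\alpha(u)=\alpha_{|u|+1}$, and allow every marginal supported on the prefixes of $\alpha$. Such distributions appear in the linear lower bound of [BHM+21]. This family has type II. In fact, one label query gives arbitrarily fast rates.

**Example 5 (Bounded shifts do not suffice).** Fix $a>0$, and take all tasks on $\mathbb N$ with $\sup_k k^{1+a}\mu(k)<\infty$. This family is closed under reweighting by bounded densities. Its optimal rate with general queries is $n^{-a}$.

### 1.3 Techniques

**Baire Category.** The reweightings of a marginal form a complete metric space, on which the expected error at a fixed budget is continuous. A distribution-dependent guarantee is therefore uniform on some ball. This is the argument behind the uniform boundedness principle, and its role resembles that of locking sequences in inductive inference [BB75]. It replaces both the Gale–Stewart games and the lower-bound constructions of earlier work.

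**Pattern Avoidance.** As in [BHM+21, HKMV22], we reduce to a partial class of finite VC dimension [AHHM21] and apply the one-inclusion predictor [HLW94]. Here the forbidden patterns are extracted from the given learner, without any queries.

**Other Tools.** Part (b) is a statistical form of Beigel's Nonspeedup Theorem from computability theory [Bei87], and it uses the same counting step. Part (c) combines label inference in the spirit of [KLMZ17] with multiplicative weights [FS97]. The $o(1/n)$ bound adapts the shattering method of Hanneke [Han12]. Combining countably many active learners goes back to [BHV10].

## 2 Overview of the Proofs of the Main Result

The category argument gives a budget $n$, a weight $\delta>0$ and a background distribution with the following property. For *every* $\nu\ll\mu$, if we mix a $\delta$-fraction of $\nu$ into the background and run $\mathbb A$, its expected error on $\nu$ is at most $R(n)/\delta$. These parameters can be chosen from a countable set, so a learner can try all of them. Running $\mathbb A$ on all possible answers also gives, at no cost in queries, a list of $2^n$ classifiers that contains an accurate one.

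**Exponential Rates.** We concentrate $\nu$ on shrinking neighborhoods of $K$ typical points. In the limit, the list fits the true labels of those points. A short list cannot fit all labelings, so some pattern is forbidden on every $K$-tuple. Sauer's lemma then lets us label exponentially many points.

**Arbitrarily Fast Rates.** If $R(n)=o(2^{-n})$, the list usually contains the exact labeling of $K$ points for some $K$ larger than the length of the list. This forces the number of candidate labelings of a sample to stay bounded, however large the sample is.

**Local Queries.** If $R(n)=o(1/n)$, the learner is accurate on each of $K\gg rn$ points while querying few of them. We hide a test point among $K-1$ others. One fixed batch of queries then yields a vote on most test points at once. Reweighting toward points with few votes labels $m$ points in $O(\log m)$ rounds.

In the last two arguments, $\mathbb A$ needs many samples that represent a single point. We obtain them from a fine partition built from the list of $\mathbb A$ at a much larger budget.

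## 3 Conclusion and Future Directions

The gaps between universal rates follow from closure under covariate shift, and an algorithm that enters a gap can be transformed into one that crosses it. Our results complement the tree criteria for realizable concept classes, which we do not rederive. It remains to find a combinatorial criterion separating types III and IV for general predicates, and to make the transformations efficient. It would also be interesting to extend the method to noisy labels [HM26] and to unrestricted membership queries [WD26].

## References

[AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[BB75] L. Blum, M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 1975.

[Bei87] R. Beigel. *Query-Limited Reducibilities*. PhD thesis, Stanford, 1987.

[BHLM19] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

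[BHM+21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. STOC, 2021.

[BHV10] M.-F. Balcan, S. Hanneke, J. W. Vaughan. The true sample complexity of active learning. *Machine Learning*, 2010.

[BI94] G. Benedek, A. Itai. Nonuniform learnability. *JCSS*, 1994.

[Bon72] J. A. Bondy. Induced subsets. *J. Combin. Theory B*, 1972.

[CAL94] D. Cohn, L. Atlas, R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.

[FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[Han12] S. Hanneke. Activized learning: transforming passive to active with improved label complexity. *JMLR*, 2012.

[HKMV22] S. Hanneke, A. Karbasi, S. Moran, G. Velegkas. Universal rates for interactive learning. NeurIPS, 2022.

[HKMV24] S. Hanneke, A. Karbasi, S. Moran, G. Velegkas. Universal rates for active learning. NeurIPS, 2024.

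[HLW94] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

[HM26] S. Hanneke, S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

[HY15] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[KLMZ17] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017.

[Pes13] V. Pestov. PAC learnability under non-atomic measures: a problem by Vidyasagar. *Theoret. Comput. Sci.*, 2013.

[Sau72] N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.

[WD26] G. Wang, S. Dughmi. On the sample complexity of active learning with membership queries. arXiv:2609.27241, 2026.

## A Omitted Details from Section 1

### A.1 Formal Definition of the Learning Setting

"Measurable" means universally measurable. A learner may use a random seed. Its prediction at $x$ is a measurable function of the pool, the seed, the answer string and $x$, and is defined for every answer string in $\{0,1\}^n$. A local learner chooses its queries measurably. For a general learner we require only that, for each fixed expert, the answers are measurable functions of the pool and the seed.

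The *list* of a learner on a given pool and seed consists of its $2^n$ outputs, one for each answer string. It is computed without queries and contains the actual output.

We usually write $n$ for the budget of the given learner and $b$ for that of a learner under construction. To *draw* from $\mu$ is to take an unused pool point. Outside Appendix E.3, each construction uses a number of points bounded in terms of $b$. If $b$ is too small for a construction, the learner outputs a constant classifier.

### A.2 Preliminaries

**Fact 1** ([Sau72, HLW94]). *If $V\subseteq\{0,1\}^m$ has VC dimension at most $d$, then $|V|\le(m+1)^d$. Moreover, the pairs in $V$ at Hamming distance one can be oriented so that all out-degrees are at most $d$.*

Suppose that each $x\in\mathcal X^{m+1}$ is measurably assigned a set $V(x)\subseteq\{0,1\}^{m+1}$ of VC dimension at most $d$. Given $m$ labeled points, the *one-inclusion predictor* inserts the test point at a uniformly random position and computes $V$. If exactly one member of $V$ agrees with the known labels, it follows that member. If two do, it follows the head of their edge. Otherwise it predicts $0$. The position is independent of the resulting sequence $X\sim\mu^{m+1}$, so the expected error is at most
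$$\frac d{m+1}+\Pr[h(X)\notin V(X)].\tag{1}$$

**Fact 2** ([Bon72]). *Any $K+1$ distinct binary vectors remain distinct on some set of at most $K$ coordinates.*

Indeed, while two restrictions coincide, adding a suitable coordinate increases the number of distinct restrictions.

**Fact 3.** *Let $L\subseteq\{0,1\}^{6n}$ have size at most $2^n$, and let $y$ be uniform. The expected normalized Hamming distance from $y$ to $L$ is at least $1/4$.*

The distance to a fixed vector has mean $1/2$ and is sub-Gaussian with variance proxy $1/(24n)$. The expected minimum is therefore at least $1/2-\sqrt{(\ln2)/12}>1/4$.

### A.3 Uniformity on a ball

Fix a countable algebra generating the Borel sets. A *filter* $\sigma$ consists of an integer $k\ge1$ and a simple function $w$ over this algebra with rational values in $(0,1]$. It draws $k$ points from $\mu$ and accepts each point $x$ with probability $w(x)$. It returns the first accepted point, or the last point if none is accepted.

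The law $\mu^\sigma$ of the returned point satisfies $\mu^\sigma\le k\mu$. It converges in total variation to $w\mu/\int w\,d\mu$ as $k\to\infty$. Hence the measures $\mu^\sigma$ are dense in $D(\mu)=\{\nu:\nu\ll\mu\}$.

Fix $\mathbb A$ and $R$. A *frame* is a triple $j=(\sigma,\delta,n)$ with $\delta\in(0,1)$ rational. There are countably many frames. Put $\eta_j=R(n)/\delta$.

The *$j$-run on $\nu$* is the run of $\mathbb A$ with budget $n$ on $(1-\delta)\mu^\sigma+\delta\nu$. Each of its $M(n)$ pool slots is independently a *background slot*, filled from $\mu^\sigma$, with probability $1-\delta$. Otherwise it is filled from $\nu$. The frame is *valid* for a task if, for every $\nu\ll\mu$, this run has expected error at most $R(n)$ on the mixture. In that case its output $f$ and its list $\mathcal L$ satisfy
$$\mathbb E\min_{g\in\mathcal L}\mathrm{er}_\nu(g)\le\mathbb E\,\mathrm{er}_\nu(f)\le\eta_j\qquad\text{for all }\nu\ll\mu.\tag{2}$$

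**Lemma 1.** *Let $\mathbb A$ meet $R$ on a shift-closed family. For every task there are $\sigma$, $\delta_0>0$ and $n_0$ such that all frames $(\sigma,\delta,n)$ with $\delta\le\delta_0$ and $n\ge n_0$ are valid.*

*Proof.* Fix $(\mu,e)$. The space $D(\mu)$ is complete in total variation. The expected error at budget $n$ on $(\nu,e)$ is the integral of a fixed bounded function against $\nu^{M(n)+1}$, so it is continuous in $\nu$. Thus the sets
$$F_N=\{\nu\in D(\mu):\mathrm{err}_n(\mathbb A)\le R(n)\text{ on }(\nu,e)\text{ for all }n\ge N\}$$
are closed. They cover $D(\mu)$ because the family is shift-closed. By Baire's theorem, some $F_{n_0}$ has nonempty interior. It therefore contains a closed ball of some radius $\delta_0>0$ around some $\mu^\sigma$. This ball contains all the required mixtures. ∎

In particular, if $K(n)R(n)\to0$, every task has valid frames with $K(n)\eta_j$ as small as we wish.

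### A.4 Combining countably many learners

**Lemma 2.** *Let $\mathbb B_1,\mathbb B_2,\dots$ be learners.*

*(i) For any sequence $\rho_b>0$, there is a learner $\mathbb B$, using only their queries and label queries, such that on every task and for all $b\ge2^{i+1}$,*
$$\mathrm{err}_b(\mathbb B)\le2^i\big(\mathrm{err}_{\lfloor b/2^{i+1}\rfloor}(\mathbb B_i)+\rho_b\big).$$

*(ii) If they are passive, there is a passive $\mathbb B$ with $\mathrm{err}_b(\mathbb B)\le2\,\mathrm{err}_m(\mathbb B_i)+2i/m$ whenever $m=\lfloor b/2\rfloor\ge i$.*

*Proof.* (i) A *duel* between $f$ and $g$ draws $L=\lceil1/\rho_b\rceil$ points, queries the first on which they disagree, and keeps the classifier that is right. If there is no such point, it keeps $f$.

Let $u$, $v$ and $w$ be the masses on which only $f$, only $g$, and both are wrong. Given that a disagreement is found, the winner has expected error
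$$w+\frac{2uv}{u+v}\le2\min\{\mathrm{er}_\mu(f),\mathrm{er}_\mu(g)\}.$$
Failing to find one adds at most $(u+v)(1-u-v)^L\le\rho_b$.

For $i\le J=\lfloor\log_2b\rfloor-1$, let $f_i$ be the output of $\mathbb B_i$ with budget $\lfloor b/2^{i+1}\rfloor$. Put $g_J=f_J$, let $g_i$ be the winner of a duel between $f_i$ and $g_{i+1}$, and output $g_1$. This uses at most $b$ queries. The numbers $a_i=\mathbb E\,\mathrm{er}_\mu(g_i)+\rho_b$ satisfy $a_i\le2(\mathbb E\,\mathrm{er}_\mu(f_i)+\rho_b)$, and also $a_i\le2a_{i+1}$ for $i<J$. The claim follows.

(ii) Train $f_1,\dots,f_m$ on $m$ examples, and let $N_i$ count the mistakes of $f_i$ on $m$ further examples. Output $f_I$, where $I$ minimizes $N_i+i$. Since $\mathbb E[e^{-N_i}\mid f_i]\le e^{-m\,\mathrm{er}_\mu(f_i)/2}$,
$$\mathbb E\exp\big(m\,\mathrm{er}_\mu(f_I)/2-N_I-I\big)\le\sum_{i\ge1}e^{-i}\le1.$$
Jensen's inequality gives $\frac m2\mathbb E\,\mathrm{er}_\mu(f_I)\le\mathbb E[N_I+I]\le m\,\mathbb E\,\mathrm{er}_\mu(f_i)+i$. ∎

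Unless stated otherwise, we take $\rho_b=4^{-b}$. To obtain the passive rate $1/n$, or the interactive rates $o(1/n)$ and $e^{-n}$, it now suffices to give countably many learners such that one of them works on each task.

## B Exponential Rates

Throughout Appendices B–D, $\mathbb A$ meets $R$ on the shift-closed family $\mathcal P$. For a given task, $\mathrm P$ denotes the law of $(X,h(X))$ with $X\sim\mu$.

### B.1 Pattern tests

A *pattern test of order $K$* is a measurable function $\phi(\omega;x,y)\in[0,1]$, defined for $x\in\mathcal X^K$ and $y\in\{0,1\}^K$, such that
$$2^{-K}\sum_y\phi(\omega;x,y)\ge1/4\qquad\text{for all }\omega,x.\tag{3}$$
Here $\omega$ consists of a seed and a fixed number of unlabeled points. Let $\bar\phi=\mathbb E_\omega\phi$, with these points drawn from $\mu$. The test *fits* the task if $\bar\phi\le1/8$ almost everywhere with respect to $\mathrm P^K$.

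**Lemma 3.** *There are countably many pattern tests such that each task in $\mathcal P$ is fitted by one of them.*

*Proof.* We define a test for each frame $j=(\sigma,\delta,n)$ with $\eta_j\le1/16$. Put $M=M(n)$, $q=M+6n$ and $K=q^2$. Let $\omega$ determine the seed of $\mathbb A$, the set of background slots, and their contents.

Given a labeled $q$-tuple $(x,y)$, put $x_i$ in slot $i$ whenever that slot is not a background slot, and form the list. Let $\ell(\omega;x,y)$ be the smallest fraction of mistakes that a list member makes on the last $6n$ entries. For a labeled $K$-tuple, let $\phi(\omega;x,y)$ be the average of $\ell(\omega;x_I,y_I)$ over injective maps $I:[q]\to[K]$. The list does not depend on the labels, so Fact 3 gives (3).

By Lemma 1, one of these frames is valid for the task. For that frame, let $\psi(x)=\mathbb E_\omega\ell(\omega;x,h(x))$ on $\mathcal X^q$. By (2),
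$$\int\psi\,d\nu^q\le1/16\qquad\text{for all }\nu\ll\mu.\tag{4}$$

Take a refining sequence of finite partitions that generates the Borel sets, and let $W_l(x)$ be the cell of $x$ at level $l$. For $\mu^K$-almost every $(x_1,\dots,x_K)$, all the cells $W_l(x_i)$ have positive measure. Moreover, for each injective $I$, the $\mu^q$-average of $\psi$ over $\prod_aW_l(x_{I(a)})$ tends to $\psi(x_I)$. This is the martingale convergence theorem on $(\mathcal X^q,\mu^q)$.

Fix such a tuple, and apply (4) to $\nu=\frac1K\sum_i\mu(\cdot\mid W_l(x_i))$. Expand $\nu^q$, discard the nonnegative terms with a repeated index, and let $l\to\infty$. We get
$$K^{-q}\sum_{I\text{ injective}}\psi(x_I)\le1/16.$$
The fraction of maps that are injective is at least $1-\binom q2/K\ge1/2$. Hence $\bar\phi(x,h(x))\le1/8$. ∎

### B.2 Slower than exponential is arbitrarily slow

Let $\hat\phi$ be the average of a pattern test over $T$ independent copies of $\omega$. For $x\in\mathcal X^m$, define
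$$V(x)=\{y\in\{0,1\}^m:\hat\phi(x_I,y_I)<1/4\text{ for all }K\text{-subsets }I\subseteq[m]\}.$$
By (3), $V(x)$ has VC dimension less than $K$. If the test fits the task and $X\sim\mu^m$ is fresh, Hoeffding's inequality and a union bound give
$$\Pr[h(X)\notin V(X)]\le m^Ke^{-T/32}.\tag{5}$$

*Proof of the first two claims of Theorem 2(a).* Given $b$ labeled examples, use half of them to form $T=\Omega(b)$ copies of $\omega$. Give the other half to the one-inclusion predictor. If the test fits, (1) and (5) bound the error by $O(1/b)$. Lemmas 3 and 2(ii) now yield a passive learner $\mathbb B^*$ such that, on every task,
$$\mathrm{err}_m(\mathbb B^*)\le C/m\tag{6}$$
for a task-dependent constant $C$.

Given $b$ general queries, take $m=\lfloor2^{b/K}\rfloor-1$ and $T=m$, and draw $X\sim\mu^m$. By Fact 1, $|V(X)|\le2^b$. Ask for the $b$ bits of the index of $h(X)$ in $V(X)$, with a default answer if it is absent. Give the decoded labels to a passive learner $\mathbb B$. If the test fits, the error is at most
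$$\mathrm{err}_m(\mathbb B)+m^Ke^{-m/32}.\tag{7}$$
For $\mathbb B=\mathbb B^*$ this is $O(2^{-b/K})$. Lemma 2(i) completes the proof. ∎

The remaining claim of part (a) is proved in Appendix D.2.

## C Arbitrarily Fast Rates

### C.1 Proxies

Given distributions $\nu_x$ indexed by $x\in\mathcal X$, call $x$ *$\gamma$-faithful* if $\nu_x\{x':h(x')\ne h(x)\}\le\gamma$.

**Lemma 4.** *Given $b,m\in\mathbb N$ and $\gamma,\rho>0$, one can construct, without queries, a finite partition of $\mathcal X$ and distributions $\nu_x\ll\mu$ with the following properties.*

- *Each $\nu_x$ depends only on the cell of $x$ and can be sampled using a bounded number of pool points.*
- *Every task has a threshold $b_0$, independent of $m,\gamma,\rho$, such that for $b\ge b_0$, a fresh sample of $m$ points is entirely $\gamma$-faithful with probability at least $1-\rho$.*

*Proof.* Put $\varepsilon=\gamma\rho/m$, and choose $N\ge b$ with $R(N)\le\varepsilon/4$. The list of $\mathbb A$ with budget $N$ on $\mu$ partitions $\mathcal X$ into at most $2^{2^N}$ cells. Let $k=\lceil2^{2^N+1}/\varepsilon\rceil$. To sample $\nu_x$, draw $k$ points and return the first in the cell of $x$, or the last if there is none.

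Fix the partition, and draw $X\sim\mu$ and $X'\sim\nu_X$. The search fails with probability $\sum_W\mu(W)(1-\mu(W))^k\le\varepsilon/2$, where $W$ ranges over the cells. Also, $\Pr[\text{success and }X'\in E]\le\mu(E)$ for every measurable $E$.

The actual output $f$ of $\mathbb A$ is constant on cells. On success, $h(X)\ne h(X')$ therefore forces $f$ to err at $X$ or at $X'$. For large $b$ we have $\mathbb E\,\mathrm{er}_\mu(f)\le R(N)$, so $\Pr[h(X)\ne h(X')]\le\varepsilon$. Apply Markov's inequality and a union bound. ∎

We call the distributions $\nu_x$ *proxies*.

### C.2 Faster than bisection is arbitrarily fast

*Proof of Theorem 2(b).* Consider frames $j=(\sigma,\delta,n)$ with $K\eta_j\le1/8$, where $K=2^{n+1}$. By Lemma 1, every task has a valid frame of this kind.

> **ArbitrarilyFast.** The input is such a frame, a budget $b\ge K$, and an accuracy $\rho>0$.
>
> 1. Put $m=\max\{K,\lceil1/\rho\rceil\}$. Build proxies with parameters $b,m,\rho$ and $\gamma=1/(8K)$. Draw $X_1,\dots,X_m$.
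> 2. Choose $T$ with $m^Ke^{-T/8}\le\rho$. For each $K$-subset $I\subseteq[m]$, perform $T$ independent trials. In each trial, form the list of a $j$-run on $\frac1K\sum_{i\in I}\nu_{X_i}$, draw $X'_i\sim\nu_{X_i}$ for $i\in I$, and record the patterns $(f(X'_i))_{i\in I}$ of all list members $f$.
> 3. Call a pattern *frequent* for $I$ if it is recorded in at least $T/2$ trials. Let $V$ consist of all $y\in\{0,1\}^m$ such that $y_I$ is frequent for every $I$.
> 4. While two members of $V$ remain, query a point on which they differ and discard the inconsistent members.
> 5. Run $\mathbb B^*$ on the remaining labeling, or on arbitrary labels if none remains.

Each trial records at most $2^n$ patterns, so each $I$ has at most $K$ frequent patterns. If $V$ had $K+1$ members, Fact 2 would give an $I$ with $K+1$ frequent patterns. Thus $|V|\le K$, and the algorithm asks fewer than $K$ queries, regardless of $\rho$.

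Suppose that the frame is valid and all the $X_i$ are faithful. By (2), the best list member makes at most $K\eta_j\le1/8$ expected mistakes on the points $X'_i$. Except with probability $1/8$, we also have $h(X'_i)=h(X_i)$ for all $i\in I$. Each trial therefore records the true pattern with probability at least $3/4$. By Hoeffding's inequality, the true labeling belongs to $V$ except with probability $\rho$, and then Step 4 finds it.

By Lemma 4 and (6), the error is at most $(C+2)\rho$ whenever $b\ge\max\{K,b_0\}$. Neither $C$ nor $b_0$ depends on $\rho$.

Now let $R'$ be any rate. Enumerate the frames, and let $\mathbb B_i$ run the algorithm with the $i$th frame and $\rho=R'(2^{i+1}(b+1))$. Lemma 2(i) with $\rho_b=R'(b)$ gives error $O(R'(b))$ on every task. ∎

### C.3 Passive learners that beat the linear rate

*Proof of Theorem 2(d).* Enumerate the pairs $(\sigma,n)$. *Rule $i$* trains $\mathbb A$ on $n$ labeled draws from $\mu^\sigma$, where $(\sigma,n)$ is the $i$th pair. It consumes a fixed number $k_i$ of labeled examples. Let $p_i(x)$ be the probability that its output errs at $x$.

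By Lemma 1, some frame $(\sigma,1/n,n)$ with $n\ge2$ is valid. Let $i^*$ be the corresponding rule. All slots are background slots with probability $(1-1/n)^n\ge1/4$. Hence $\frac1{4n}\int p_{i^*}\,d\nu\le\frac1{20n}$ for every $\nu\ll\mu$, which means that
$$p_{i^*}\le1/5\quad\mu\text{-almost everywhere}.\tag{8}$$

Given $b$ examples, use the first half to train as many independent copies of each rule $i\le b$ as possible. A rule *passes* if it has at least one copy and, on each example in the second half, at most a third of its copies err. Output the majority vote of the first passing rule, or a constant if none passes.

By (8) and Hoeffding's inequality, rule $i^*$ fails with exponentially small probability. Consider any $i\le i^*$. If $\mu(p_i>2/5)>0$, then except with exponentially small probability the second half contains such a point, and the first such point makes the rule fail. Otherwise, the majority vote of rule $i$ has exponentially small expected error. Summing over $i\le i^*$ gives the passive rate $e^{-n}$.

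Using this learner in (7) gives error at most $C\exp(-c2^{b/K})$ whenever the test fits. By Lemma 2(i), some general learner then meets $3^{-n}$, and part (b) applies. ∎

## D Rates for Local Queries

### D.1 A fixed sublinear rate is exponential

*Proof of Theorem 2(c).* Consider frames $j=(\sigma,\delta,n)$ with $K\eta_j\le1/28$, where $K=28rn$. Every task has a valid frame of this kind. A pool of size $M=M(n)$ admits at most $Q=M+sM^r$ local queries.

> **LocalExponential.** The input is such a frame and a budget $b$.
>
> 1. Put $T=\lfloor b/Q\rfloor$ and $m=\lceil1.1^T\rceil$. Build proxies with parameters $b$, $m$, $\gamma=1/28$ and $\rho=2^{-T}$. Draw $X_1,\dots,X_m$, and write $\nu_i=\nu_{X_i}$.
> 2. Repeat the following for $T$ rounds.
>    - Let $a(i)$ count the earlier rounds in which $i$ received no vote. Let $u$ be the distribution on $[m]$ with $u(i)\propto8^{a(i)}$.
>    - Choose a uniform position $p\in[K]$, and independent indices $i_l\sim u$ for $l\in[K]\setminus\{p\}$.
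>    - Independently assign each of the $M$ slots to the background with probability $1-\delta$, or to each position with probability $\delta/K$.
>    - Fill background slots from $\mu^\sigma$, and slots of position $l\ne p$ from $\nu_{i_l}$. Ask all local queries on these filled slots.
>    - For each $i\in[m]$ separately, set $i_p=i$, fill the slots of position $p$ from $\nu_i$, and simulate $\mathbb A$. If it asks a query involving such a slot, $i$ receives no vote. Otherwise its output, evaluated at a fresh draw from $\nu_i$, is a vote for the label of $X_i$.
> 3. Label each $X_i$ by the majority of its votes, and run $\mathbb B^*$.

Each round uses at most $Q$ queries. Suppose that the frame is valid. Condition on the proxies and the sample, assume that all the $X_i$ are faithful, and fix the history before a round. For the analysis, complete every simulation with the true answers.

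*Wrong votes.* Fix $i$. Given $p$ and the other indices, the completed simulation is a $j$-run on $\nu=\frac1K\sum_l\nu_{i_l}$, and $\nu\ge\nu_i/K$. By (2), its expected error on $\nu_i$ is at most $K\eta_j\le1/28$. By faithfulness, $i$ receives a wrong vote with probability at most $1/14$.

*Missing votes.* Now draw $i\sim u$. Then $(i_1,\dots,i_K)$ is i.i.d. from $u$ and independent of $p$. Hence the completed run, including the assignment of slots, is independent of $p$. Its queries involve at most $rn$ positions, so
$$\sum_iu(i)\Pr[i\text{ receives no vote}]\le rn/K=1/28.$$

Let $w(i)$ count the wrong votes for $i$. In each round, the conditional expectation of $\sum_i8^{a(i)}$ grows by a factor of at most $1+7/28$. That of $\sum_i8^{w(i)}$ grows by a factor of at most $1+7/14$. Both final expectations are at most $m(3/2)^T$. By Markov's inequality,
$$\Pr[\exists i:\ a(i)\ge T/3\text{ or }w(i)\ge T/3]\le2m(3/4)^T\le4(0.825)^T.$$
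Outside this event, every majority is correct. For $b\ge b_0$, the error is therefore at most $C/m+2^{-T}+4(0.825)^T=e^{-\Omega(b)}$. Apply Lemma 2(i). ∎

### D.2 Label queries always beat the linear rate

*Proof of the last claim of Theorem 2(a).* Take a pattern test of order $K$ that fits the task. For $0\le k\le K$, $x\in\mathcal X^k$ and $\tau\in(1/8,1/4)$, define
$$G_\tau(x)=\max_{y\in\{0,1\}^k}\mathrm P^{K-k}\{z:\bar\phi((x,y),z)>\tau\},\qquad\pi_k(\tau)=\mu^k\{G_\tau=0\}.$$
Here $((x,y),z)$ denotes the concatenation of labeled tuples. Each $\pi_k$ is nondecreasing. We have $\pi_0\equiv1$ because the test fits, and $\pi_K\equiv0$ by (3).

Let $k$ be the largest index with $\pi_k\not\equiv0$, so that $\pi_{k+1}\equiv0$. The function $\pi_k$ has a continuity point at which it is positive. Hence there are rationals $\tau_1<\tau_2$ and $\beta$ with
$$\pi_k(\tau_2)-\pi_k(\tau_1)<\beta<\pi_k(\tau_1).\tag{9}$$
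The test and these parameters range over a countable set. By Lemma 2(i), we may assume that they are known.

*The algorithm.* With budget $b$, let $\hat\phi$ average $b$ copies of the test. Draw $b$ unlabeled $k$-tuples, called *anchors*. Draw and label $b'=\lfloor b/(2K)\rfloor$ *blocks* of $K$ points each.

A labeled tuple of length $l$ is *flagged* if appending the first $K-l$ entries of some block makes $\hat\phi$ exceed $(\tau_1+\tau_2)/2$. An anchor is *alive* if none of its labelings is flagged. An alive anchor *objects* to $(x,y)$ if one of its labelings, followed by $(x,y)$, is flagged. If exactly one label of $x$ receives at least $\beta b$ objections, we infer the other label. Otherwise $x$ is *open*.

Put $m=\lfloor b/2\rfloor$ and $L=\lceil\log_2b\rceil$. Draw independent samples $S_0,\dots,S_L$ with $|S_l|=2^lm$. Choose the largest sample that has at most $m$ open points; $S_0$ always qualifies. Query its open points, infer the rest, and run $\mathbb B^*$. This uses at most $b$ labels.

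*Inferred labels are correct.* We evaluate $\hat\phi$ on polynomially many tuples, all independent of the copies that define it. Except with probability $e^{-\Omega(b)}$, every evaluation is within $(\tau_2-\tau_1)/2$ of $\bar\phi$. We work on this event.

Call an anchor *good* if $G_{\tau_1}=0$ at that anchor. Any labeling of a good anchor, followed by $K-k$ independent draws from $\mathrm P$, has $\bar\phi\le\tau_1$ almost surely. Thus good anchors are alive and never object to the true label of a sample point.

By (9), there is $\varepsilon>0$ with $\mu^k\{G_{\tau_1}>0,\ G_{\tau_2}<\varepsilon\}<\beta$. Except with probability $e^{-\Omega(b)}$, fewer than $\beta b$ anchors lie in this set. Except with probability $b(1-\varepsilon)^{b'}$, no anchor with $G_{\tau_2}\ge\varepsilon$ is alive. So, except with probability $e^{-\Omega(b)}$, no true label receives $\beta b$ objections, and every inferred label is correct.

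*Few points are open.* Let $U$ be an anchor and $X$ a sample point. Since $\pi_{k+1}(\tau_2)=0$, we have $G_{\tau_2}(U,X)>0$ almost surely. The probability that no block extends any labeling of $(U,X)$ to a tuple with $\bar\phi>\tau_2$ is at most
$$\mathbb E\big[(1-G_{\tau_2}(U,X))^{b'}\big]\longrightarrow0.$$
When there is such an extension, a good anchor objects to a label of $X$, necessarily the false one. The fraction of good anchors tends in probability to $\pi_k(\tau_1)>\beta$. The fraction of anchors without such an extension tends in probability to zero. Hence $\alpha_b=\Pr[X\text{ is open}]\to0$.

*The error.* If $S_l$ is chosen and $l<L$, then $S_{l+1}$ has more than $m$ open points. This event is independent of $S_l$, and by Markov's inequality it has probability at most $\min\{1,2^{l+1}\alpha_b\}$. By (6), the error is at most
$$\frac Cm\Big(\sum_{l\ge0}2^{-l}\min\{1,2^{l+1}\alpha_b\}+2^{-L}\Big)+e^{-\Omega(b)}.$$
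By dominated convergence, this is $o(1/b)$. ∎

## E The Classification

### E.1 Proof of Theorem 1

If the statement "not learnable faster than $R$" fails, then a single learner satisfies $\mathrm{err}_n<CR(n)$ eventually, on every task and for every $C>0$.

If general learners require arbitrarily slow rates, so do the other kinds, and the type is V. Otherwise some general learner meets a rate, and Theorem 2(a) gives the upper bounds in row IV. There are four cases.

1. The passive rate $1/n$ is not optimal. Then a passive learner meets $1/(20n)$, and part (d) gives type I.
2. The passive rate $1/n$ is optimal, but the general rate $e^{-n}$ is not. Then a general learner meets $e^{-n}$, and part (b) gives type II.
3. Both are optimal, but the local rate $o(1/n)$ is not. Then a local learner meets some $R$ with $nR(n)\to0$, and part (c) gives the local rate $e^{-n}$. This is optimal because local learners are general. The type is III.
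4. All three are optimal, and the type is IV.

The rows are mutually exclusive by Definition 2. Examples 1–4 show that all of them occur. ∎

### E.2 Proof of Theorem 3

Replace $\lambda$ by an equivalent probability measure.

**Sufficiency.** If $\mathbb H$ is countable modulo null sets, enumerate representatives, and output the first of the first $b$ that agrees with the sample. Each of the finitely many predecessors of the target either has zero error or survives with exponentially small probability. The type is therefore I.

For the other two statements, Lemma 2 lets us treat one class $\mathbb G$ whose $\lambda$-VC dimension or $\lambda$-star number is at most $d$, where $d\ge1$. Choose a countable $L^1(\lambda)$-dense subclass $\mathbb G_0$. Delete from $\mathcal X$ every null cell of every partition generated by finitely many members of $\mathbb G_0$. This deletes a null set. Every remaining point lies only in cells of positive measure, so $\mathbb G_0$ now has ordinary VC dimension, or star number, at most $d$.

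For $h\in\mathbb G$ and $\mu\ll\lambda$, we have $\inf_{g\in\mathbb G_0}\mathrm{er}_\mu(g)=0$. Thus the true labeling of a finite sample almost surely belongs to the trace of $\mathbb G_0$. By (1), the passive error is at most $d/(m+1)$. This applies in both cases, since the star number bounds the VC dimension.

In the star case, process $X_1,\dots,X_m$ in order, and query a point only if the earlier labels do not determine its label within $\mathbb G_0$ [CAL94]. Among any $t$ points, at most $d$ have labels that the others do not determine, since those points form a star. Conditionally on the multiset $\{X_1,\dots,X_t\}$ and on all later points, $X_t$ is therefore queried with probability at most $d/t$. This conditioning also determines which later points are queried. Hence the number $N$ of queries satisfies
$$\mathbb E\,2^N\le\prod_{t\le m}(1+d/t)\le(m+1)^d.$$
With $m+1=\lfloor2^{b/(2d)}\rfloor$, the budget $b$ is exceeded with probability at most $2^{-b/2}$. Together with (1), this gives an exponential rate.

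**Necessity.** Given a learner that meets a rate, let $\mathbb H_j$ consist of those $h\in\mathbb H$ for which the frame $j=(\sigma,\delta,n)$ is valid on $(\lambda,h)$. In each case below, Lemma 1 shows that the classes $\mathbb H_j$ for the specified frames cover $\mathbb H$. Given sets $W_1,\dots,W_K$, we use the $j$-run on $\nu=\frac1K\sum_i\lambda(\cdot\mid W_i)$ and independent test points $X'_i\sim\lambda(\cdot\mid W_i)$. The law of the list does not depend on $h$.

*Suppose that the type is not V.* Some general learner meets a rate. Take frames with $\eta_j<1/4$, and let $K=6n$. If $\mathbb H_j$ realized every $y$ on $K$ sets, then by (2) every $y$ would have expected normalized distance less than $1/4$ from the list's patterns on the test points. This contradicts Fact 3. So $\mathbb H_j$ has finite $\lambda$-VC dimension.

*Suppose that the type is I or II.* Some general learner meets $e^{-n}$. Take frames with $K\eta_j\le1/4$, where $K=2^{n+1}$. Suppose that $\mathbb H_j$ has $K$ members that are distinct modulo null sets. By Fact 2, they have distinct patterns on some $K$ positive-measure cells of the partition they generate, with repetitions allowed. By (2), the list produces each of these patterns with probability at least $3/4$. This gives $3K/4\le2^n$, a contradiction. Thus $\mathbb H$ is countable modulo null sets, and by sufficiency the type is I.

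*Suppose that the type is I or III.* Some learner using label queries meets $n^{-2}$. Take frames with $K\eta_j\le1/4$, where $K=8n$. Using separability, split $\mathbb H_j$ into countably many pieces of $L^1(\lambda^\sigma)$-diameter at most $1/(8M(n))$. Suppose that one piece realizes a star on $W_1,\dots,W_K$, with center $h_0$ and neighbors $h_1,\dots,h_K$.

Under the target $h_0$, there is an $i$ such that the learner queries a slot drawn from the $i$th component of $\nu$ with probability at most $n/K=1/8$. The targets $h_0$ and $h_i$ agree on slots from the other components. They also agree on all background slots, except with probability $1/8$. So with probability at least $3/4$, the runs under $h_0$ and $h_i$ return the same classifier. Its two errors under $\nu$ sum to at least $\nu(W_i)\ge1/K$. Hence $2\eta_j\ge3/(4K)$, a contradiction. Every piece therefore has finite $\lambda$-star number. ∎

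### E.3 Proof of Theorem 4

Lemma 1 needs only continuity of the error. Given $\nu$ and $\varepsilon>0$, choose $M$ such that, under $\nu$, all $2^n$ answer branches stop within $M$ points with probability at least $1-\varepsilon$. By coupling, the errors under $\nu$ and $\nu'$ differ by at most $\varepsilon+(M+1)\|\nu-\nu'\|_{\mathrm{TV}}$. This proves continuity.

Lemma 2(i), Lemma 4 and Steps 1–4 of ArbitrarilyFast are unchanged. They run the given learners finitely many times, and only on reweightings of $\mu$, so they halt almost surely. It remains to replace Lemma 3, which used the bound on the pool size.

Take a frame with $\eta_j\le1/16$, put $K=6n$, and build proxies for $m+1$ points with $\gamma=1/16$. For every $K$-tuple of cells, perform $T$ trials as in Step 2 of ArbitrarilyFast. Let $\hat\phi(x,y)$ be the average, over the trials for the cells of $x$, of the normalized distance from $y$ to the nearest recorded pattern.

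By Fact 3, $\hat\phi$ satisfies (3). For a valid frame and faithful points, its expectation at the true labels is at most $\eta_j+\gamma\le1/8$. Thus (5) holds with an additional failure probability $\rho$. Both $T$ and $1/\rho$ may be as large as we wish, so for $b\ge b_0$ the one-inclusion predictor has error $O(1/m)$ from $m$ labeled points.

This predictor replaces $\mathbb B^*$ in (7) and in ArbitrarilyFast, at the cost of one more countable parameter. Hence any rate can be accelerated to $e^{-n}$, and Theorem 2(b) still holds. The trichotomy follows as in Appendix E.1. ∎

### E.4 Details of the examples

Examples 1 and 2 follow from the cited results and Theorem 3.

*Example 3.* Thresholds are uncountable modulo null sets and have $\lambda$-star number at most $2$, so they have type III. Halfplanes have finite VC dimension.

Suppose that the halfplanes $\mathbb 1[x_2>ax_1+c]$ are split into countably many pieces. By Baire's theorem, one piece is dense in an open set of parameters. After an affine change of coordinates, this open set contains $(0,0)$. For any $K$, take $K$ points on the arc $x_2=-\varepsilon(1+x_1^2)$, $0\le x_1\le1$. They all lie below the line $x_2=0$. The tangent at any one of them, lowered slightly, has exactly that point above it, and its parameters are $O(\varepsilon)$. These strict inequalities survive small perturbations. For small $\varepsilon$, the piece therefore realizes a star on $K$ small discs. Its $\lambda$-star number is infinite, and Theorem 3 gives type IV.

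ReLU networks include the halfplanes, and each architecture has finite VC dimension [BHLM19]. They also have type IV.

*Example 4.* Query the longest string $u$ in a pool of size $M$. This reveals $\alpha_1,\dots,\alpha_{|u|+1}$. Only longer strings can be misclassified, so the error is at most $1/(M+1)$. Rates are therefore arbitrarily fast.

Suppose that a passive learner meets $1/(20n)$. Let $\mu_\alpha$ give mass $2^{-l-1}$ to the prefix of length $l\ge0$. By (8), each $\alpha$ has a rule that errs with probability at most $1/5$ at every prefix. Infinitely many $\alpha$ share the same rule $i$. Two of them have a longest common prefix $u$ with $k_i2^{-|u|}<3/5$. Their labeled samples can be coupled to agree with probability more than $2/5$, yet their labels at $u$ differ. The two error probabilities at $u$ then sum to more than $2/5$, a contradiction. The type is II.

*Example 5.* Asking for $h(1),\dots,h(n)$ gives error $O(n^{-a})$. For the lower bound, fix a learner, take $\mu(k)\propto k^{-1-a}$, and draw $h$ uniformly. Let $Z_n(h)$ be the expected minimum, over the learner's list, of the mass misclassified in $\{6n+1,\dots,12n\}$. The variables $n^aZ_n$ are uniformly bounded. By Fact 3, their expectations are bounded away from zero. The reverse Fatou lemma gives an $h$ with $\limsup_n n^aZ_n(h)>0$. Since $\mathrm{err}_n\ge Z_n(h)$, the rate $n^{-a}$ is optimal. ∎
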